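\documentclass[12pt,twoside]{report}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{geometry}

\title{Weak finite-time stability of large Hopfield networks with sign activation is a non-Borel property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{thm}{Theorem}[chapter]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}{\textbf{Proof.}}{\hfill$\Box$\\}
\DeclareMathOperator{\Sign}{Sign}

\begin{document}
\maketitle
\begin{abstract}
We study the neural network $x'\in -x+B\Sign(x)$ with a fixed, sufficiently large number of neurons. The weight matrices $B$ for which the origin is weakly finite-time stable, locally or globally, are shown to form a complete coanalytic set. For integer matrices the problem is $\Pi^1_1$-complete. The lower bound holds on a single segment of globally exponentially stable networks. Hence the sufficient conditions for weak stability due to Matusik, Nowakowski, Plaskacz and Rogowski cannot be improved to a necessary and sufficient condition that asks for a continuous Lyapunov function subject to Borel requirements. A weakly finite-time stable network with 60 neurons which fails their conditions is given.\\
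\textbf{Keywords:} weak finite-time stability, differential inclusions, Hopfield networks, converse Lyapunov theorems, coanalytic sets, undecidability
\end{abstract}

\chapter{Introduction}
This paper concerns the limits of Lyapunov's second method for finite-time stability of a differential inclusion $x'\in F(t,x)$. Stability is called weak when from each initial state at least one solution arrives at the equilibrium in finite time, and strong when all solutions do. Matusik, Nowakowski, Plaskacz and Rogowski \cite{MNPR} derived the weak property from the inequality
\begin{equation}\label{weakV}
\inf_{f\in F(t,x)}D_{\uparrow}V(t,x)(1,f)\leq -c(t)g(V(t,x)).
\end{equation}
Here $V$ is a continuous Lyapunov function whose epigraph is absolutely continuous in time, $D_\uparrow$ is the contingent epiderivative, $c\geq 0$ has a positive integral on every half-line (an infinite one in the global case), and $1/g$ is integrable at zero. They derived the strong property from a similar inequality with a supremum and a locally Lipschitz $V$, and applied it to Hopfield networks with discontinuous activations. We ask how close to necessary such conditions can be made for the simplest networks in their class,
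\begin{equation}\label{hop}
x'\in -x+B\Sign(x),\qquad B\in\mathbb{R}^{n\times n}.
\end{equation}

A change of variables turns (\ref{hop}) into the homogeneous inclusion $y'\in B\Sign(y)$, for which the strong case is understood. Strong asymptotic stability implies finite-time stability, survives small changes of $B$ \cite{Lev}, and is certified by a homogeneous Lyapunov function that is smooth off the origin \cite{BEPP}. Thus the strong condition of \cite{MNPR} is also necessary there, and the strongly stable matrices form an open set.

We show that the weak case has no such description. For every sufficiently large $n$ the weakly finite-time stable matrices form a complete coanalytic subset of $\mathbb{R}^{n\times n}$, and the integer ones form a $\Pi^1_1$-complete set (Theorems \ref{main} and \ref{mainhop}). These lower bounds match the upper bounds given by the definition. They hold already when all the networks are globally exponentially stable and only the input weights of one neuron vary, along a segment. It follows that no Borel condition on a pair $(B,V)$, with $V$ ranging over a Polish space, characterizes weak finite-time stability through the existence of $V$. It also follows that the property cannot be decided even with an oracle for the halting problem, or for any of its finite iterates.

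For the proof we build a network in which an oscillator paces the iteration of a piecewise affine map. After a transient, the oscillator can lose energy only when the orbit of the map meets a prescribed closed set. We analyze all initial states of the network, and find that it is weakly finite-time stable exactly when every orbit meets that set.

Finite-time convergence of discontinuous networks under diagonal stability was proved in \cite{FN} and extended in \cite{MPZ}. Stability is known to be undecidable for saturated linear maps \cite{BBKT}, for the Skorokhod problem with a given initial state \cite{GK}, and for polynomial vector fields \cite{Kor}, \cite{SLL}. Lyapunov stability and global asymptotic stability of such maps and vector fields are nevertheless, by compactness, Borel conditions on the coefficients. Reachability for general piecewise constant vector fields, with a different notion of solution, was shown in \cite{AM} and \cite{Bou} to climb the arithmetical and hyperarithmetical hierarchies. We borrow the coding of stacks by Cantor sets from \cite{Moo} and \cite{SS}, and the use of a recurrence requirement to obtain $\Pi^1_1$-hardness from \cite{Har}. Simulation paced by an internal clock appears in \cite{GK}.

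\chapter{Weak finite-time stability of a differential inclusion with sign nonlinearities}
\setcounter{equation}{0}
In this chapter we determine the complexity of weak finite-time stability for the inclusion without the term $-x$. After recalling two classical facts on trees, we construct a network and analyze its parts in three propositions. This gives a simulation theorem, which we apply to a map that searches for an infinite branch of a tree.

Let $\Sign(r)=\{r/|r|\}$ for $r\neq0$ and $\Sign(0)=[-1,1]$. On vectors, $\Sign$, $\min$ and the positive part $(\cdot)_+$ act coordinatewise. We consider
\begin{equation}\label{rel}
y'(t)\in B\Sign(y(t)),\qquad y(t)\in\mathbb{R}^n.
\end{equation}
The right-hand side is bounded and upper semicontinuous with compact convex values, so from every initial state there is an absolutely continuous solution on $[0,\infty)$ (see \cite{Fil}). It satisfies $y'=B\sigma$ with a measurable $\sigma(t)\in\Sign(y(t))$. If $\zeta$ is a coordinate of $y$, the corresponding coordinate $\sigma_\zeta$ of $\sigma$ is called its output. Relations involving derivatives or outputs are meant almost everywhere.

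We shall use the following elementary facts. We have $|\zeta|'=\sigma_\zeta\zeta'$. Since $\Sign$ is monotone, a scalar inclusion $\zeta'\in\eta(t)-\Sign(\zeta)$ has at most one forward solution from a given state. If $y$ solves (\ref{rel}), then so do $-y(t)$ and $\lambda y(t/\lambda)$ for $\lambda>0$, while $\lambda y(t)$ solves the inclusion with the matrix $\lambda B$.

Following \cite{MNPR}, the origin is \emph{weakly globally finite-time stable} if from every initial state some solution reaches it in finite time. It is \emph{weakly locally finite-time stable} if for every $\varepsilon>0$ there is $\delta>0$ such that from every state of norm less than $\delta$ some solution bounded by $\varepsilon$ reaches it in finite time. We denote by $\mathcal{G}_n$ and $\mathcal{L}_n$ the sets of matrices for which (\ref{rel}) has the first and the second property. By scaling, $\mathcal{L}_n\subset\mathcal{G}_n$.

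A subset of a Polish space is analytic if it is the projection of a Borel subset of a product with another Polish space. It is coanalytic if its complement is analytic. A coanalytic set is complete if every coanalytic subset of $\{0,1\}^{\mathbb{N}}$ is its preimage under a continuous map. Such a set is not analytic, and so not Borel. The effective counterpart of the coanalytic sets is the class $\Pi^1_1$ of sets defined by an arithmetical condition preceded by a universal quantifier over reals. This class is closed under quantifiers over integers. A $\Pi^1_1$ set of integers is $\Pi^1_1$-complete if every such set is its preimage under a computable map.

A tree is a set of finite sequences of natural numbers that is closed under initial segments. We identify it with its characteristic sequence in $\{0,1\}^{\mathbb{N}}$. A tree is well-founded if it has no infinite branch. We recall the following results, see \cite[Sections 27 and 32]{Kec} and \cite[Chapter 16]{Rog}.

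\begin{thm}\label{trees}
The set of well-founded trees is complete coanalytic. Moreover, there is a uniformly computable sequence of trees $T_0,T_1,\ldots$ such that $\{m: T_m\textup{ is well-founded}\}$ is $\Pi^1_1$-complete.
\end{thm}

By a \emph{circuit} we mean a composition of finitely many maps $v\mapsto(Wv)_+$ with rational matrices $W$, restricted to nonnegative vectors. Circuits are positively homogeneous. Every nonnegative map built from rational linear combinations, minima and positive parts is a circuit. Indeed, $\min\{r,s\}=r-(r-s)_+$, and an intermediate quantity $r$ can be carried as the pair $(r_+,(-r)_+)$.

Fix a circuit $(f,u):\mathbb{R}^{d+2}_+\to\mathbb{R}^d_+\times\mathbb{R}_+$. For $\tau\in[2/3,1]$ define a self-map and a closed subset of the cube $[0,1]^d$ by
\begin{equation}\label{Phi}
\Phi_\tau(\xi)=\min\{f(\xi,1,\tau),1\},\qquad Z_\tau=\{\xi:u(\xi,1,\tau)=0\}.
\end{equation}

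We close the circuit into a ring of layers of \emph{cells}, indexed by $\ell$ modulo $L$. A matrix $W_\ell$ leads from layer $\ell-1$ to layer $\ell$ and acts by $v\mapsto(W_\ell v)_+$. Put $\gamma=1/16$, and let $\|W\|$ be the largest sum of absolute values in a row of $W$.

The matrices $W_4,\ldots,W_{L-1}$ are those of the circuit, padded with identities so that $4$ divides $L$, and multiplied by positive rationals so that their norms are at most $\gamma$. Together they compute $\mu\cdot(f,u)$ for some rational $\mu>0$. The other four matrices are chosen so that, for arbitrary $\xi\in\mathbb{R}^d_+$ and $s,E\geq0$, they act as follows:
\begin{equation}\label{ring}
\begin{array}{lrcl}
W_0: & \mu(\xi,s)&\mapsto&\gamma\mu(\xi,s,s),\\
W_1: & \gamma\mu(\xi,s,s)+(0,0,E)&\mapsto&\mu_1(\xi,(\xi-E)_+,E),\\
W_2: & \mu_1(\xi,(\xi-E)_+,E)&\mapsto&\mu_2(\min\{\xi,E\},E),\\
W_3: & \mu_2(\xi,E)&\mapsto&(\xi,E,\tau E).
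\end{array}
\end{equation}
We take the rationals $\mu_1,\mu_2>0$ so small that
\begin{equation}\label{norm}
\|W_\ell\|\leq\gamma\quad\textrm{for all }\ell\neq3.
\end{equation}
The last cell of layer $0$ is called the \emph{latch} and has the index $*$. Its only source is the last cell of layer $L-1$, and its task is to supply the number $E$.

Choose a rational $\kappa\in(0,1/128]$ such that every nonzero entry of every $W_\ell$ has modulus at least $2\kappa$, for all $\tau\in[2/3,1]$. The network has two clock coordinates $a,b$, one coordinate $w$, and for each cell $i$ a coordinate $x_i$ and two \emph{links} $z_i^+,z_i^-$. Put
\begin{equation*}
p_0=\frac{\sigma_a+\sigma_b}{2},\qquad p_1=\frac{\sigma_b-\sigma_a}{2},\qquad p_{\ell+2}=-p_\ell,\qquad \rho=\sigma_w-(1-\gamma)p_0.
\end{equation*}
For a cell $i$ of layer $\ell$, the \emph{targets} of its links are
\begin{equation*}
\varphi_i^\pm=\frac1\kappa\sum_{j\textrm{ in layer }\ell-1}\big(\pm(W_\ell)_{ij}\big)_+\,x_j.
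\end{equation*}
The equations of the network are
\begin{equation}\label{net}
\left\{
\begin{array}{l}
a'=-\sigma_b-\kappa(p_0-\sigma_w),\\[2pt]
b'=\sigma_a-\kappa(p_0-\sigma_w),\\[2pt]
x_i'=p_\ell-\sigma_{x_i}-\kappa(\sigma_{z_i^+}-\sigma_{z_i^-})\qquad(i\neq*\textrm{ in layer }\ell),\\[2pt]
x_*'=p_0-\sigma_{x_*}-\kappa(\sigma_{z_*^+}-\sigma_{z_*^-})+\kappa\rho,\\[2pt]
(z_i^\pm)'=(\varphi_i^\pm)'-\sigma_{z_i^\pm},\\[2pt]
w'=\frac2\kappa x_*'-\rho.
\end{array}
\right.
\end{equation}
In the last two lines the derivatives of cells stand for the right-hand sides of the third and fourth lines. All right-hand sides are then linear in the outputs, so (\ref{net}) has the form (\ref{rel}). The parameter $\tau$ occurs in the equation of one link only. The matrix is therefore $B(\tau)=B_0+\tau B_1$, where $B_0,B_1$ are rational and $B_1$ has one nonzero row.

We put $H=|a|+|b|$ and number the quadrants of the $(a,b)$-plane $0,1,2,3$ counterclockwise, starting from $a,b>0$.

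\begin{prop}\label{clock}
There is a constant $C$, independent of $\tau$, such that every solution $y$ of (\ref{net}) has the following properties.
\begin{enumerate}[(i)]
\item The function $H$ is nonincreasing and
\begin{equation}\label{H}
H'=-2\kappa p_0(p_0-\sigma_w).
\end{equation}
\item If $H(0)>0$, then $(a,b)$ passes through the quadrants in cyclic order infinitely many times. Call the time intervals $[t_k,t_{k+1}]$ of the complete passages \emph{phases}, numbered so that phase $k$ lies in quadrant $k$ modulo $4$. Their lengths $h_k$ satisfy
\begin{equation}\label{ratio}
\tfrac12\leq h_k/H(t_k)\leq2,\qquad \tfrac12\leq h_{k+1}/h_k\leq2.
\end{equation}
If $\sigma_w=p_0$ in phase $k$, then $h_k=H(t_k)$.
\item We have $|y(t)|\leq C|y(0)|$ for $t\geq0$. If $H$ vanishes at some time, then $y$ reaches the origin in finite time.
\end{enumerate}
\end{prop}
\begin{prf}
Formula (\ref{H}) follows from $H'=\sigma_aa'+\sigma_bb'$. The derivatives $a'$ and $b'$ differ from $-\sigma_b$ and $\sigma_a$ by at most $2\kappa$. Hence, while $H>0$, the point $(a,b)$ turns counterclockwise and crosses the axes transversally. In an open quadrant $p_0\in\{0,\pm1\}$, so $H'\leq0$. During phase $k$ one of $|a|,|b|$ falls from $H(t_k)$ to $0$ and the other grows from $0$ to $H(t_{k+1})$. Both speeds lie within $2\kappa$ of $1$, and they equal $1$ if $\sigma_w=p_0$. This proves (i) and (ii).

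Suppose that a coordinate satisfies $\zeta'=\psi'+\eta-\sigma_\zeta$ on $[s,\infty)$, where $|\psi|\leq M$ and $|\eta|\leq1/2$. Integration over an interval on which $\zeta$ keeps its sign gives
\begin{equation}\label{basic}
|\zeta(t)|\leq2M+\big(|\zeta(s)|-(t-s)/2\big)_+\quad\textrm{for }t\geq s.
\end{equation}
By the clock equations, $p_0=(b-a)'/2$ and $|p_1+(a+b)'/2|\leq2\kappa$. So (\ref{basic}) applies to every cell, with $M=H(s)/2$ and $|\eta|\leq6\kappa$. It then applies to the links, with $\psi=\varphi_i^\pm$, and to $w$, with $\psi=2x_*/\kappa+(1-\gamma)(b-a)/2$. This gives the bound in (iii). If $H(s)=0$, the same estimates with $M=0$ show that first the cells, and then the links and $w$, vanish after a finite time.
\end{prf}

In phase $k$ we have $p_\ell=1$ if $k\equiv\ell$ and $p_\ell=-1$ if $k\equiv\ell+2$ modulo $4$. In these phases we say that layer $\ell$ is \emph{filling}. In the other phases $p_\ell=0$ and the layer is \emph{draining}. The \emph{value} of a layer in a filling phase is its state at the end of the phase, multiplied by the sign $p_\ell$. Note that $p_{\ell+1}$ in phase $k+1$ equals $p_\ell$ in phase $k$. Since $-y$ is a solution together with $y$, in proofs we may assume that this sign is $+1$.

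Every cell satisfies $x_i'=p_\ell-\sigma_{x_i}+\eta$ with $|\eta|\leq4\kappa$. In particular,
\begin{equation}\label{drain}
|x_i|'\leq-\tfrac12\quad\textrm{in a draining phase, whenever }x_i\neq0.
\end{equation}

The next proposition shows that errors in the initial state are removed exactly.

\begin{prop}[Reset Lemma]\label{reset}
Let layer $\ell$ be filling in phase $k$.
\begin{enumerate}[(i)]
\item Every cell $i$ of this layer satisfies $|x_i(t_{k+2})|\leq(|x_i(t_k)|-h_{k+1}/4)_+$. If $x_i(t_k)=0$, then $p_\ell x_i\geq0$ and $|x_i'|\leq4\kappa$ in phase $k$, and $x_i=0$ in the last seven eighths of phase $k+1$.
\item If $\ell=0$ and $x_*(t_k)=0$, then $|w(t_{k+2})|\leq(|w(t_k)|-h_{k+1}/2)_+$.
\item Suppose that layer $\ell$ vanishes at $t_k$. Let $z$ be a link of a cell of layer $\ell+1$, with target $\varphi$. If $\ell+1=3$, suppose also that $|\varphi|\leq\frac12\min\{h_k,h_{k+1}\}$ in phase $k$ and that $\varphi$ is constant in the second half of that phase. Then $|z(t_{k+2})|\leq(|z(t_k)|-h_{k+1}/2)_+$, and $z(t_k)=0$ implies $z(t_{k+1})=0$.
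\end{enumerate}
\end{prop}
\begin{prf}
Let $p_\ell=1$ in phase $k$.

(i) In phase $k$ we have $|x_i'|\leq4\kappa$ where $x_i\geq0$, and $x_i'>0$ where $x_i<0$. Thus $|x_i|$ grows by at most $4\kappa h_k\leq h_{k+1}/16$. All the claims now follow from (\ref{drain}).

(ii) The function $r=2x_*/\kappa-w$ satisfies $r'=\rho$ and equals $-w$ at $t_k$ and $t_{k+2}$. In phase $k$ we have $\rho\leq\gamma$. If $r<0$ there, then $w>0$ because $x_*\geq0$, and so $\rho=\gamma$. Hence $|r|$ grows by at most $\gamma h_k\leq h_{k+1}/8$ in phase $k$. In phase $k+1$ we have $r'=\sigma_w$. So $|r|$ grows by at most $h_{k+1}/8$ in its first eighth. Afterwards $r=-w$, and $|r|$ decreases with unit speed until it vanishes.

(iii) The function $q=\varphi-z$ satisfies $q'\in\Sign(\varphi-q)$ and equals $-z$ at $t_k$ and $t_{k+2}$. If $\ell+1\neq3$, then (i) and (\ref{norm}) give $|\varphi'|\leq1/4$ in phase $k$. In phase $k+1$ the target is nonincreasing by (\ref{drain}), and it vanishes in the second half. So in either case $0\leq\varphi\leq h_{k+1}/2$ in both phases. Therefore $|q|\leq\max\{|q(t_k)|,h_{k+1}/2\}$ there. In the second half of phase $k+1$ the function $|q|$ decreases with unit speed until it vanishes, which proves the inequality.

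Now let $z(t_k)=0$. If $\ell+1\neq3$, then $z=0$ in the whole phase $k$, because $|\varphi'|<1$. If $\ell+1=3$, then $\varphi$ and $q$ stay in $[0,h_k/2]$, so $|z|\leq h_k/2$. In the second half of the phase $z'\in-\Sign(z)$, and thus $z(t_{k+1})=0$.
\end{prf}

\begin{prop}[Transfer Lemma]\label{transfer}
Let $i$ be a cell of a layer $\ell$ which is filling in phase $k$. Suppose that at time $t_k$ we have $x_i=z_i^+=z_i^-=0$ and $|\varphi_i^\pm|\leq h_k/2$, and that layer $\ell-1$ is in the state $p_\ell v$ with $v\geq0$. Then $z_i^\pm(t_{k+1})=0$, and the following holds.
\begin{enumerate}[(i)]
\item If $i\neq*$, then $p_\ell x_i$ is nondecreasing in phase $k$ and equals $((W_\ell v)_i)_+$ in its second half.
\item If $i=*$, $w(t_k)=0$ and $(W_0v)_*>0$, then $\sigma_w=p_0$ in phase $k$, and the value of the latch is $(W_0v)_*+\kappa\gamma h_k$.
\end{enumerate}
\end{prop}
\begin{prf}
Let $p_\ell=1$ and $t_k=0$, and put $A_\pm=\varphi_i^\pm(0)$. Then $\kappa(A_+-A_-)=(W_\ell v)_i$. By (\ref{drain}) and the choice of $\kappa$, each target decreases with speed at least $1$ while it is positive. Hence $0\leq\varphi_i^\pm(t)\leq(A_\pm-t)_+$. The unique solution of $q'\in\Sign(\varphi_i^\pm-q)$ with $q(0)=A_\pm$ is therefore $q(t)=(A_\pm-t)_+$. Since $\varphi_i^\pm-z_i^\pm$ is such a solution, both links vanish at $t_{k+1}$, and $\sigma_{z_i^\pm}=-\chi_\pm$, where $\chi_\pm$ is the indicator function of $[0,A_\pm]$.

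For $i\neq*$ we get $x_i'\in1+\kappa(\chi_+-\chi_-)-\Sign(x_i)$. The unique solution starting from zero is $x_i(t)=\kappa(\min\{t,A_+\}-A_-)_+$. This proves (i).

In case (ii) we have $A_+>0=A_-$ and
\begin{equation*}
x_*'=(1-\sigma_{x_*})+\kappa\chi_++\kappa\rho,\qquad w'=\frac2\kappa(1-\sigma_{x_*})+2\chi_++\rho.
\end{equation*}
Since $\rho\geq\gamma-2$, we have $w'\geq\gamma$ on $[0,A_+]$. Wherever $w>0$ we have $\rho=\gamma$, and again $w'\geq\gamma$. So $w>0$ and $\sigma_w=1$ on $(0,h_k]$. Then $x_*'>0$, whence $\sigma_{x_*}=1$ and $x_*(h_k)=\kappa A_++\kappa\gamma h_k$.
\end{prf}

Thus any positive input, however small, switches the latch on, and by (\ref{H}) the clock then keeps its energy. We shall see that a zero input allows the latch to stay off.

\begin{thm}[Simulation]\label{sim}
Let $\tau\in[2/3,1]$.
\begin{enumerate}[(i)]
\item If every orbit of $\Phi_\tau$ in $[0,1]^d$ meets $Z_\tau$, then the origin is weakly locally and weakly globally finite-time stable for (\ref{net}).
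\item Let $N\in\mathbb{N}\cup\{\infty\}$, and suppose that $\Phi_\tau^j(\xi)\notin Z_\tau$ for some $\xi\in[0,1]^d$ and all integers $0\leq j\leq N$. Then there is an initial state, with all coordinates in $[-1,1]$, from which no solution of (\ref{net}) reaches the origin at a time less than $N$.
\end{enumerate}
Consequently, each of the two stability properties holds if and only if every orbit of $\Phi_\tau$ meets $Z_\tau$.
\end{thm}
\begin{prf}
(i) Call an even phase \emph{quiet} if $x_*$, $w$, $z_*^+$, $z_*^-$ and the source of the latch all vanish at its beginning. Call a solution \emph{lazy} if $x_*=w=0$ throughout each of its quiet phases. In such a phase $\rho=0$, and (\ref{H}) gives $H'=-2\kappa\gamma$. Hence
\begin{equation}\label{loss}
H(t_{k+1})\leq(1-\kappa\gamma)H(t_k)\quad\textrm{for every quiet phase $k$ of a lazy solution.}
\end{equation}

A lazy solution exists from every initial state. We construct it phase by phase, using any solution outside quiet phases. At the beginning of a quiet phase, delete the equations of $x_*,w,z_*^\pm$, and put $\sigma_w=(1-\gamma)p_0$ and $x_*'=0$ in the remaining ones. The result has the form (\ref{rel}), so it has a solution. The description of the clock and (\ref{drain}) remain valid for this solution. Thus the source of the latch, which is draining, stays at zero until the phase ends. The four deleted equations are then satisfied by zero states with the outputs $\sigma_{x_*}=p_0$, $\sigma_w=(1-\gamma)p_0$ and $\sigma_{z_*^\pm}=0$. If the phases accumulate at a finite time, we continue from the limit state by any solution.

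By Proposition \ref{clock}(iii), it suffices to show that $H$ vanishes at some time along every lazy solution. Suppose that $H>0$ on $[0,\infty)$. By (\ref{ratio}) the phases do not accumulate, and the sum of $h_k$ over either parity of $k$ is infinite.

The following statements hold for all sufficiently large $k$. By Proposition \ref{reset}(i), every layer vanishes at the beginning of each of its filling phases, and its values are nonnegative and at most $4\kappa h_k$. By parts (ii) and (iii), $w(t_k)=0$ for even $k$, and the links of all layers other than layer $3$ vanish at every $t_k$. The targets of these links satisfy $|\varphi(t_k)|\leq h_{k-1}/4\leq h_k/2$. So Proposition \ref{transfer} applies to all layers other than layer $3$. In an even phase $k$ the latch adds to its input the number
\begin{equation*}
E_k=\left\{
\begin{array}{ll}
\kappa\gamma h_k&\textrm{if the input is positive,}\\
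0&\textrm{if the input is zero.}
\end{array}
\right.
\end{equation*}
In the second case we used that the phase is quiet and the solution is lazy.

By (\ref{ring}) and Proposition \ref{transfer}(i), in phase $k+2$ the cells of layer $2$ are bounded by $\mu_2E_k$ and are constant in the second half. So the targets of layer $3$ are constant in that half, and throughout the phase they are bounded by
\begin{equation*}
E_k/\kappa\leq\gamma h_k\leq\tfrac12\min\{h_{k+2},h_{k+3}\}.
\end{equation*}
Proposition \ref{reset}(iii) now shows that the links of layer $3$ also vanish at every late $t_k$. Thus Proposition \ref{transfer} eventually applies to all layers.

For even $k$ let $U_k$ be the value of layer $3$ in phase $k+3$. Following the values once around the ring, we obtain for all large even $k$
\begin{equation}\label{rec}
U_k=\big(\min\{f(U_{k-L}),E_k\},\,E_k,\,\tau E_k\big),\qquad E_k=0\iff u(U_{k-L})=0.
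\end{equation}
If $E_k=0$ for one such $k$, then $U_k=0$. Since $u(0)=0$, all the phases $k,k+L,k+2L,\ldots$ are then quiet. By (\ref{loss}) and (\ref{ratio}) we get $\sum h_k<\infty$, a contradiction. Hence the input of the latch is positive in all late even phases, and $\sigma_w=p_0$ in them. By Proposition \ref{clock}, $H$ is eventually constant, and $E_k$ is eventually the constant $E=\kappa\gamma H>0$. By (\ref{rec}) and homogeneity, the first $d$ coordinates of $U_k/E,U_{k+L}/E,\ldots$ form an orbit of $\Phi_\tau$ which avoids $Z_\tau$. This contradicts the assumption.

(ii) Put $E=\kappa\gamma$ and $v_3=E\cdot(\xi,1,\tau)$. Compute $v_4,\ldots,v_{L-1},v_0,v_1$ successively by the rule
\begin{equation}\label{rule}
v_\ell=(W_\ell v_{\ell-1})_+,\quad\textrm{with $E$ added in the latch.}
\end{equation}
Start at the beginning of phase $0$ with $(a,b)=(1,0)$. Put each odd layer $\ell$ in the state $p_{\ell+1}v_\ell$, where the sign is that of phase $0$, and put all other coordinates at zero.

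When these vectors are moved around the ring by (\ref{rule}) for $LN$ steps, every input of the latch is a positive multiple of $u(\Phi_\tau^j(\xi),1,\tau)$ for some $j\leq N$, and so it is positive. By (\ref{ring}) and (\ref{norm}), all the values that occur are at most $2E$, and all the corresponding targets have modulus at most $\gamma$.

We claim that along any solution, at every time $t_k$ with $0\leq k\leq LN$,
\begin{itemize}
\item $H=1$, and $w=0$ if $k$ is even;
\item all links, and all layers which fill in phase $k$, vanish;
\item the other layers hold the values obtained by $k$ steps of (\ref{rule}).
\end{itemize}
This is true for $k=0$. Assume it up to some $k<LN$, and note that $h_k,h_{k+1}\geq1/4$. By Proposition \ref{transfer}, the filling layers receive the next values and their links return to zero. If $k$ is even, then $\sigma_w=p_0$, so $h_k=1$ and the latch adds exactly $E$. By (\ref{H}), $H$ is constant in phase $k$ for either parity. The draining layers vanish at $t_{k+1}$ by (\ref{drain}), and their links do so by Proposition \ref{reset}(iii). If $k$ is odd, then $w(t_{k+1})=0$ by Proposition \ref{reset}(ii), applied to phase $k-1$. This proves the claim. Hence $H=1$ during $LN$ phases, each of length at least $1/2$, and (ii) follows.

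If some orbit avoids $Z_\tau$, then (ii) with $N=\infty$ and scaling give arbitrarily small states from which no solution reaches the origin. This proves the last assertion.
\end{prf}

We now choose the circuit. For a binary sequence $\omega=\omega_1\omega_2\ldots$ put $\langle\omega\rangle=\sum_j2\omega_j3^{-j}$. This is a point of the ternary Cantor set. We say that $\langle10X\rangle$ \emph{codes} the tree with characteristic sequence $X$, and that the rational number
\begin{equation*}
\tau_m=\langle1^{m+2}000\ldots\rangle=1-3^{-m-2}
\end{equation*}
codes the tree $T_m$ of Theorem \ref{trees}. All codes lie in $[2/3,1]$.

\begin{prop}\label{disc}
There is a circuit $(f,u)$ with the following property. If $\tau$ codes a tree $T$, then every orbit of $\Phi_\tau$ meets $Z_\tau$ if and only if $T$ is well-founded.
\end{prop}
\begin{prf}
We use a machine with a finite control and finitely many stacks, each holding an infinite binary sequence. In one step it reads its state and the top symbols, changes the state, and pushes a symbol on, pops, or keeps each stack. Two stacks can serve as a Turing tape. Initially one stack holds the sequence $\omega$ with $\tau=\langle\omega\rangle$. A second one, the input stack, holds a sequence $\alpha$, and nothing is ever pushed on it. The other stacks hold zeros.

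The machine reads $\alpha$ in blocks $0^{n_1}1,\,0^{n_2}1,\ldots$. After the $j$th block it uses $\omega$ to test whether $(n_1,\ldots,n_j)\in T$, and it halts if the answer is negative. One machine does this for all codes. If it does not halt, it reads the whole of $\alpha$. The tree has an infinite branch if and only if the machine fails to halt for some $\alpha$ with infinitely many ones.

A point $\xi\in[0,1]^d$ has one coordinate for each stack, that of the input stack being called $I$. It has several coordinates which store the control state by zeros and ones. One of them, $R$, is zero exactly in the halting state. There are three more coordinates, $A$, $J$ and $K$. The \emph{digit} of a number $r\in[0,1]$ is $0$ if $r<1/2$ and $1$ otherwise. We define the following rule, in which all results are truncated to $[0,1]$.
\begin{itemize}
\item If the digit of $K$ is $0$, make one step of the machine, reading the state and the top symbols from the digits. Pushing a symbol $s$ is the map $r\mapsto(r+2s)/3$, and popping it is $r\mapsto3r-2s$. If the control digits do not describe a running state, pass to the halting state. Replace $K$ by $3K$, and keep $A$ and $J$.
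\item If the digit of $K$ is $1$, \emph{restart}. Set the control to its initial state, the stack of $\omega$ to $\tau$, $I$ to $A$, and the other stacks to $0$. Replace $(K,J)$ by $(J,J/3)$, and keep $A$.
\end{itemize}
Let $Z$ be the set of points at which one of $I,K,R$ vanishes or some coordinate lies in $[2/5,3/5]$.

For each pattern of digits $\theta\in\{0,1\}^d$ the rule is the truncation of $\Lambda_\theta(\xi,1,\tau)$, where $\Lambda_\theta$ is a rational linear map. For $(\xi,e,t)\in\mathbb{R}_+^{d+2}$ put
\begin{align*}
D_\theta&=\sum_{\theta_j=0}(\xi_j-2e/5)_++\sum_{\theta_j=1}(3e/5-\xi_j)_+,\\
f&=\sum_\theta\big(\min\{\Lambda_\theta(\xi,e,t),e\}-5D_\theta\big)_+,\\
u&=\min\Big\{I,\,K,\,R,\,\min_j\big[(2e/5-\xi_j)_++(\xi_j-3e/5)_+\big]\Big\}.
\end{align*}
Then $(f,u)$ is a circuit and $Z_\tau=Z$. If $e=1$ and $\xi\notin Z$, then $D_\theta=0$ for the pattern of $\xi$, and $D_\theta>1/5$ for all other patterns. So $\Phi_\tau$ agrees with the rule outside $Z$.

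Suppose that an orbit avoids $Z$. Since $K$ is positive and is tripled between restarts, there are infinitely many restarts. After the $j$th one $K\leq3^{1-j}$, so at least $j-1$ steps of the machine follow. The coordinate $A$ is constant. Let $\alpha$ be the sequence of digits obtained from $A$ by repeated popping with truncation. After each restart the orbit reproduces the computation on $\omega$ and $\alpha$ from its beginning. Since $R$ never vanishes, this computation does not halt, and so it reads all of $\alpha$. Thus every number obtained from $A$ by popping occurs as a value of $I$, and is positive. Popping a zero triples the number, so $\alpha$ has infinitely many ones. Hence $T$ has an infinite branch.

Conversely, let $\alpha$ describe an infinite branch. Start from the initial configuration of the machine, with $A=I=\langle\alpha\rangle$ and $J=K=1$. All coordinates stay in the Cantor set, which misses $[2/5,3/5]$, and $I,K,R$ stay positive. This orbit avoids $Z$.
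\end{prf}

\begin{thm}[Complexity of weak finite-time stability]\label{main}
There is $n_0$ such that the following holds for every $n\geq n_0$.
\begin{enumerate}[(i)]
\item The sets $\mathcal{G}_n$ and $\mathcal{L}_n$ are complete coanalytic, and their intersections with $\mathbb{Z}^{n\times n}$ are $\Pi^1_1$-complete.
\item There are rational matrices $B_0,B_1$, the second with one nonzero row, and a constant $C$, such that for $B(\tau)=B_0+\tau B_1$, $\tau\in[2/3,1]$, all solutions of (\ref{rel}) satisfy $|y(t)|\leq C|y(0)|$. The set
\begin{equation*}
S=\{\tau\in[2/3,1]:B(\tau)\in\mathcal{G}_n\}=\{\tau\in[2/3,1]:B(\tau)\in\mathcal{L}_n\}
\end{equation*}
is complete coanalytic, and $\{m:\tau_m\in S\}$ is $\Pi^1_1$-complete.
\end{enumerate}
\end{thm}
\begin{prf}
We begin with the upper bounds. Let $N\in\mathbb{N}$, and let $\varepsilon$ be a positive rational or $\infty$. Let $\mathcal{K}_{N,\varepsilon}$ be the set of pairs $(B,y_0)$ for which some solution of (\ref{rel}) on $[0,N]$ satisfies $y(0)=y_0$, $y(N)=0$ and $|y|\leq\varepsilon$. Write $y=y_0+Bq$, where $q$ ranges over the effectively compact space of functions on $[0,N]$ with $q(0)=0$ and $1$-Lipschitz coordinates. The inclusion $q'\in\Sign(y)$ means that, for all $i$ and all rational $s<t$,
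\begin{equation*}
\min_{[s,t]}(\pm y_i)>0\quad\Longrightarrow\quad q_i(t)-q_i(s)=\pm(t-s).
\end{equation*}
This is an effectively closed condition on $(B,y_0,q)$, and so are the conditions $y(N)=0$ and $|y|\leq\varepsilon$. Projection along an effectively compact space preserves this property, so $\mathcal{K}_{N,\varepsilon}$ is effectively closed, uniformly in $N$ and $\varepsilon$. With $\varepsilon$ and $\delta$ ranging over the positive rationals, we have
\begin{align*}
B\in\mathcal{G}_n&\iff\forall y_0\ \exists N\ \ (B,y_0)\in\mathcal{K}_{N,\infty},\\
B\in\mathcal{L}_n&\iff\forall\varepsilon\ \exists\delta\ \forall y_0\ \exists N\ \ \big(|y_0|\geq\delta\textrm{ or }(B,y_0)\in\mathcal{K}_{N,\varepsilon}\big).
\end{align*}
Hence both sets are $\Pi^1_1$, and in particular coanalytic.

For the lower bounds take the network (\ref{net}) for the circuit of Proposition \ref{disc}, and let $n_0$ be its dimension. If $n>n_0$, add uncoupled coordinates with $\zeta'\in-\Sign(\zeta)$. Proposition \ref{clock} gives the bound on solutions, and Theorem \ref{sim} shows that the two descriptions of $S$ agree. By Theorem \ref{sim} and Proposition \ref{disc}, the code of a tree belongs to $S$ if and only if the tree is well-founded. The map $X\mapsto\langle10X\rangle$ is continuous, so Theorem \ref{trees} gives (ii). Finally, the map $\tau\mapsto B(\tau)$ is continuous, and from $m$ one can compute a positive multiple of $B(\tau_m)$ with integer entries. This gives (i).
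\end{prf}

\begin{rem}\
\begin{enumerate}
\item The number $n_0$ depends on the machine in Proposition \ref{disc}, and we have not estimated it. The least dimension in which $\mathcal{G}_n$ is not Borel is left open.
\item The examples are not robust. If $-\varepsilon\sigma_a$, with $0<\varepsilon\leq\kappa$, is added to $a'$ in (\ref{net}), then $H'\leq-\varepsilon$ while $H>0$. The proof of Proposition \ref{clock} then shows that every solution reaches the origin in a time proportional to $|y(0)|$. So the whole segment $B(\tau)$ lies in the closure of the set of strongly finite-time stable matrices.
\end{enumerate}
\end{rem}

\chapter{Applications to Hopfield neural networks}
\setcounter{equation}{0}
The networks of \cite[Chapter 3]{MNPR} are governed by the inclusion $x'\in-h(t,x)+B(t)G(t,x)+I(t)$, where $G$ is the Filippov regularization of nondecreasing activations. With $h(t,x)=x$, constant weights, sign activations and no external input, this becomes
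\begin{equation}\label{hop3}
x'(t)\in-x(t)+B\Sign(x(t)).
\end{equation}
Since $\Sign$ is invariant under multiplication of its argument by positive numbers, the formula
\begin{equation}\label{change}
y(e^t-1)=e^tx(t)
\end{equation}
gives a one-to-one correspondence between the solutions of (\ref{hop3}) and those of (\ref{rel}).

\begin{thm}[Weak finite-time stability of Hopfield networks]\label{mainhop}
Let $n\geq n_0$. The matrices $B\in\mathbb{R}^{n\times n}$ for which the origin is weakly globally finite-time stable for (\ref{hop3}) form a complete coanalytic set, and the integer ones form a $\Pi^1_1$-complete set. The same is true of weak local finite-time stability. For the matrices $B(\tau)$ of Theorem \ref{main}, all solutions satisfy $|x(t)|\leq Ce^{-t}|x(0)|$, and each of the two properties holds if and only if $\tau\in S$.
\end{thm}
\begin{prf}
By (\ref{change}), $x$ reaches the origin if and only if $y$ does. So the global property is equivalent to $B\in\mathcal{G}_n$. The local property implies $B\in\mathcal{G}_n$, by scaling in (\ref{rel}). It is $\Pi^1_1$ by the proof of Theorem \ref{main}, with the constraint $|y(s)|\leq\varepsilon$ replaced by $|y(s)|\leq\varepsilon(1+s)$. For $B(\tau)$ the exponential estimate follows from (\ref{change}) and Theorem \ref{main}(ii). It shows that on this segment the global property implies the local one. The lower bounds now follow as in Theorem \ref{main}.
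\end{prf}

A Lyapunov criterion asks for an auxiliary object which stands in a prescribed relation to the system. Such objects usually range over a Polish space. An example is the space of triples $(V,c,g)$ of nonnegative functions, with $V$ and $g$ continuous and $c$ locally integrable. A typical relation is the integrated form of (\ref{weakV}), which requires from every initial condition a solution along which $V(t,x(t))+\int^tc(s)g(V(s,x(s)))\,ds$ does not increase. By compactness of solution sets, this relation is closed in $(B,V,c,g)$.

\begin{cor}\label{nocrit}
Let $n\geq n_0$, let $\mathcal{V}$ be a Polish space, and let $\mathcal{R}\subset\mathbb{R}^{n\times n}\times\mathcal{V}$ be a Borel set. Suppose that $(B,V)\in\mathcal{R}$ implies weak local or weak global finite-time stability of (\ref{hop3}). Then for uncountably many $\tau$ the network with the matrix $B(\tau)$ has both properties and is globally exponentially stable, although no $V\in\mathcal{V}$ satisfies $(B(\tau),V)\in\mathcal{R}$.
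\end{cor}
\begin{prf}
The set $S'$ of those $\tau\in[2/3,1]$ for which such a $V$ exists is analytic, and $S'\subset S$. If $S\setminus S'$ were countable, then $S$ would be analytic, which contradicts Theorem \ref{main}(ii).
\end{prf}

The minimal time needed to reach the origin is a lower semicontinuous function with values in $[0,\infty]$, and weak global finite-time stability means that it is finite everywhere. This does not conflict with Corollary \ref{nocrit}, because finiteness at every point is not a Borel condition on such functions.

The particular conditions of \cite{MNPR} fail already for a network of moderate size. Unbounded settling time near the origin was exhibited for a continuous planar vector field in \cite{BB}. We obtain the same effect, for the fastest solution, within the class (\ref{hop3}).

\begin{cor}
There is an integer $60\times60$ matrix $B$ for which the origin is globally exponentially stable and weakly finite-time stable for (\ref{hop3}), both locally and globally, while the minimal time needed to reach the origin is unbounded in every neighborhood of it. For this network no $V$, $c$, $g$ satisfy the assumptions of Theorem 2.6 or Theorem 2.7 of \cite{MNPR}.
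\end{cor}
\begin{prf}
Take $d=1$, $\tau=1$ and the two-layer circuit
\begin{equation*}
(\xi,e,t)\mapsto\big(\xi,(2\xi-e)_+\big)\mapsto\big(2\xi,\,(\xi-(2\xi-e)_+)_+\big).
\end{equation*}
With $L=8$ the layers $0,\ldots,7$ have $3,3,2,3,2,2,2,2$ cells, so (\ref{net}) has $3\cdot19+3=60$ coordinates. Here $\Phi_1(\xi)=\min\{2\xi,1\}$ and $Z_1=\{0,1\}$. Every orbit meets $Z_1$, so the stability properties follow from Proposition \ref{clock}, Theorem \ref{sim}(i) and (\ref{change}).

Apply Theorem \ref{sim}(ii) to $\xi=2^{-N-1}$, and multiply the initial state by $N^{-1/2}$. The resulting states tend to zero as $N\to\infty$. From the $N$th of them no solution of (\ref{hop3}) reaches the origin before the time $\ln(1+\sqrt N)$. Clearing the denominators of the matrix only rescales the states.

Each of the two theorems of \cite{MNPR} would give, from every small $x_0$, a solution which reaches the origin by the time
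\begin{equation*}
\inf\Big\{t>0:\int_0^tc(s)\,ds\geq\int_0^{V(0,x_0)}\frac{dv}{g(v)}\Big\}.
\end{equation*}
Under their assumptions $V$ is continuous, $V(0,0)=0$, $1/g$ is integrable at zero and $\int_0^\infty c>0$. So this time is bounded for $x_0$ near the origin, which is a contradiction.
\end{prf}

\end{document}
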